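\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Re{\mathop{\rm Re}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\newcommand{\trn}{^{\rm T}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Approximating the least consensus gains\\ in networks of unstable passifiable agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static output consensus with nonidentical gains is considered for identical SIMO agents which are hyper-minimum-phase and exponentially unstable. The distance from the origin to the gain region is studied in the sum, Euclidean and maximum norms. For every digraph on $N$ nodes with a directed spanning tree, an explicit formula gives this distance within a factor $O(N)$. The exponent is shown to be best possible unless P$=$NP. For every fixed agent of this class and every $\varepsilon>0$, approximation within a factor $N^{1-\varepsilon}$ is NP-hard, even on strongly connected unit weighted digraphs. The same threshold is obtained for the fastest consensus of single integrators under a gain budget, and for a class of double integrators with a prescribed convergence rate. Examples are presented.
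\end{abstract}

\section{Introduction}
A network of identical linear agents reaches consensus when the nonzero eigenvalues of its Laplace matrix lie in a region determined by the agent~\cite{FM,Li}. For passifiable agents~\cite{Fr} this region contains a half-plane, so large gains always work. Actuators are limited, however, and fixed gains may fail as the network grows~\cite{TBS}. It is therefore important to know how small the gains can be.

Junussov~\cite{J} gave each agent its own gain, introduced the gain region, and looked for the point of a sufficient subregion nearest to the origin. For a three node digraph he found this point at a cusp, where the Laplace matrix has a Jordan block. He also pointed to the need for necessary and sufficient conditions in terms of gains. No method for finding the extremal point of a general digraph was given.

Several related problems are well understood. On undirected graphs, weights can be optimized by convex programming~\cite{XB,SAE}. When arcs or individual arc weights may be chosen, optimal digraphs are known in several settings and are often nondiagonalizable~\cite{NM,LUL,DEP}. On the negative side, stabilization by bounded static feedback is NP-hard when the plant is part of the input~\cite{BT}, and so is the optimal addition of edges to a graph~\cite{MA}. These results leave open the case where the agent is fixed, the digraph is given, and only one number per agent is to be chosen.

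In this paper the approximability of that problem is determined for exponentially unstable passifiable agents. A simple rule, which makes one agent nearly a leader and gives the others explicit gains, is within a factor $O(N)$ of optimal (Theorem~\ref{th1}). Improving the factor to $N^{1-\varepsilon}$ is NP-hard, whichever such agent is fixed (Theorem~\ref{th2}). Thus, unless P$=$NP, every polynomial-time design method for these gains is conservative by an almost linear factor on some digraphs. This includes methods based on polynomial-size linear matrix inequalities that are solvable in polynomial time.

The proof uses the random walk on the digraph. In the digraphs constructed here, small gains give consensus only if the return time to a certain node is almost exactly exponential. This forces one summand of the return time to have a nearly symmetric distribution, and the symmetry encodes a clique in a given graph.

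\section{Theoretical study}
\subsection{Preliminaries and notations}
\subsubsection{Notations}
Throughout, $p\in\{1,2,\infty\}$ is fixed, $\|\cdot\|_p$ is the usual vector norm, and $1/\infty=0$. For a gain vector $k=(k_1,\dots,k_N)$ we put $K=\diag(k_1,\dots,k_N)$. Deleting row and column $j$ of a matrix $L$ gives $L_{-j}$. The \emph{transform} of a random time $S$ is $\widehat S(z)=\Ex e^{-zS}$. Transforms of passage times below are rational and are continued to all $z$.

\subsubsection{Terms of graph theory}
Digraphs have $N\ge2$ nodes, no loops, no multiple arcs, and unit weights. If $(i,j)$ is an arc, then $j$ is a neighbour of $i$. The set of neighbours of $i$ is $\mathcal N_i$. The Laplace matrix is defined by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. The Leading Set consists of the nodes reachable from every node. It is nonempty iff there is a directed spanning tree.

In that case zero is a simple eigenvalue of $KL$ for every positive $k$, and the other eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ have positive real parts. Denote
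$$
r(KL)=\min_i\Re\lambda_i,\qquad \varrho(KL)=\min_i|\lambda_i|.
$$

We use the matrix-tree theorem and standard facts on M-matrices~\cite{BP}. Principal minors of $KL$ are nonnegative, and $\det(KL)_{-j}>0$ iff $j$ is in the Leading Set. Let $Z$ be a nonsingular principal submatrix of $KL$. Then $(xI+Z)^{-1}$ is entrywise nonnegative for $x\ge0$. The reciprocal of the spectral radius of $Z^{-1}$ is an eigenvalue of $Z$, and it has both the least modulus and the least real part.

\subsection{Problem statement and assumptions}
Consider the network
\begin{equation}\label{net}
\dot x_i=Ax_i+Bu_i,\qquad y_i=C\trn x_i,\qquad
u_i=-k_i\,g\trn\sum_{j\in\mathcal N_i}(y_i-y_j),
\end{equation}
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R$, $y_i,g\in\mathbb R^l$ and $k_i>0$. The agent $(A,B,C,g)$ is fixed. The \emph{gain region} $\mathcal K$ is the set of those $k$ for which $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. The problem is to find
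$$
\kappa_p(L)=\inf\{\|k\|_p:\ k\in\mathcal K\}.
$$
The following assumptions are made.

A1) \textit{The function $g\trn C\trn(sI-A)^{-1}B=\varphi(s)/\det(sI-A)$ is hyper-minimum-phase: $\varphi$ is a Hurwitz polynomial of degree $n-1$ with positive coefficients.}

A2) \textit{The digraph has a directed spanning tree.}

A3) \textit{The matrix $A$ has an eigenvalue with positive real part.}

Assumptions A1 and A2 are those of~\cite{J}. Section~\ref{di} shows that A3 cannot be dropped.

\begin{lemma}\label{pass}
Let A1 and A3 hold. There are $\varkappa_0,\varkappa_1>0$, depending only on the agent, such that under A2
$$
r(KL)>\varkappa_0\quad\Longrightarrow\quad k\in\mathcal K\quad\Longrightarrow\quad\varrho(KL)\ge\varkappa_1 .
$$
\end{lemma}
\textit{Proof.} Consensus holds iff $\det(sI-A)+\lambda_i\varphi(s)$ is Hurwitz for all $i$~\cite{FM,J}. On $\Re s\ge0$ the ratio $\det(sI-A)/\varphi(s)$ is a positive multiple of $s$ plus a bounded function. Its real part is therefore at least some $-\varkappa_0$, which gives the first implication. The second follows from A3 and continuity of roots. $\square$

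\subsection{Explicit nonidentical gains}
For $j$ in the Leading Set and $i\ne j$, let $G_{ij}$ be the diagonal entry of $L_{-j}^{-1}$ at node $i$. Put $\eta=(1+1/p)^{-1}$ and
$$
\Phi_p(L)=\min_j\Big(\sum_{i\ne j}G_{ij}^{\eta}\Big)^{1/\eta}.
$$

\begin{theorem}\label{th1}
Let A1--A3 hold. Then
\begin{equation}\label{bounds}
\frac{\varkappa_1}{2(N-1)}\,\Phi_p(L)\le\kappa_p(L)\le\varkappa_0\,\Phi_p(L).
\end{equation}
If $j$ attains the minimum and $\varkappa>\varkappa_0$, then consensus is ensured by
$$
k_i=\varkappa\,G_{ij}^{1-\eta}\sum_{i'\ne j}G_{i'j}^{\eta}\qquad(i\ne j)
$$
and any sufficiently small $k_j>0$.
\end{theorem}
\textit{Proof.} Take these gains with $k_j=0$. Then $\|k\|_p=\varkappa\Phi_p(L)$, and the nonzero eigenvalues of $KL$ are those of $Z=(KL)_{-j}$. We have $\tr Z^{-1}=\sum_iG_{ij}/k_i=1/\varkappa$. All eigenvalues of $Z^{-1}$ have positive real parts, and its spectral radius is one of them. So this radius is at most $1/\varkappa$, and $r(KL)\ge\varkappa$. Continuity in $k_j$ and Lemma~\ref{pass} give the last statement and the upper bound.

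Now let $k\in\mathcal K$. Compare the two lowest coefficients in
$$
\frac{d}{dz}\Big(z\prod_i(z+\lambda_i)\Big)=\sum_j\det\big(zI+(KL)_{-j}\big).
$$
With $\delta_j=\det(KL)_{-j}$, nonnegativity of principal minors gives
$$
\sum_j\delta_j=\prod_i\lambda_i,\qquad
\sum_{j:\,\delta_j>0}\delta_j\tr(KL)_{-j}^{-1}\le2\Big(\prod_i\lambda_i\Big)\sum_i\lambda_i^{-1}.
$$
Hence $\sum_iG_{ij}/k_i\le2(N-1)/\varkappa_1$ for some $j$ in the Leading Set. By H\"older's inequality, $(\sum_iG_{ij}^\eta)^{1/\eta}\le\|k\|_p\sum_iG_{ij}/k_i$. $\square$

\subsection{Hardness of finding smaller gains}
\begin{theorem}\label{th2}
Fix an agent satisfying A1 and A3, a value $p\in\{1,2,\infty\}$, and $\varepsilon\in(0,1)$. Given a strongly connected unit weighted digraph and an integer $Q$, it is NP-hard to distinguish between the cases
$$
\kappa_p(L)\le Q\qquad\text{and}\qquad\kappa_p(L)>N^{1-\varepsilon}Q .
$$
\end{theorem}

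We reduce from the following problem. Given a $\Delta$-regular undirected graph $H=(V,E)$ and an integer $h$ with $2\le h\le\Delta+1$, decide whether $H$ has a clique on $h$ vertices. This is NP-hard, by complementation from the independent set problem in cubic graphs~\cite{Mo}.

Fix an integer $\nu\ge20$. Let $M\ge10(|V|+|E|)$ be a power of two, and put
$$
\Lambda=M^{30},\qquad m=\Lambda^\nu,\qquad b=8\log_2m,\qquad b'=(9+1/p)\log_2m .
$$
Below, $M$ is larger than a constant depending on $\nu$. Asymptotic notation refers to $M\to\infty$, with constants depending only on $\nu$. Note that $b$, $b'$ and $\log\Lambda$ are all of order $\log M$.

\begin{theorem}\label{th3}
In time polynomial in $M$ one can construct a strongly connected unit weighted digraph with $m\le N\le M^2m$ and with the following properties.
\begin{enumerate}
\item[(a)] If $H$ has an $h$-clique, then $r(KL)\ge1$ for some positive $k$ with $\|k\|_p=O(M^2m^{8+1/p})$.
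\item[(b)] If $\varrho(KL)\ge1$ for some positive $k$ with $\|k\|_p\le m^{9+1/p}/(8\Lambda^{10})$, then $H$ has an $h$-clique.
\end{enumerate}
\end{theorem}

\textit{Proof of Theorem~\ref{th2}.} Take $\nu\ge11/\varepsilon$ and $Q=M^3m^{8+1/p}$. Let $M$ be the least admissible value above a large constant depending on $\nu$ and the agent. If there is an $h$-clique, then (a), scaling and Lemma~\ref{pass} give $\kappa_p\le Q$. Otherwise (b) gives
$$
\kappa_p\ge\frac{\varkappa_1m^{9+1/p}}{8\Lambda^{10}}>\frac{NQ}{\Lambda^{11}}\ge N^{1-\varepsilon}Q.\qquad\square
$$

The next three subsections prove Theorem~\ref{th3}.

\subsection{Construction of the digraph}
The matrix $-KL$ generates a random walk. At node $i$ the walk waits for an exponential time with \emph{rate} $k_i|\mathcal N_i|$, and then moves to a uniformly chosen neighbour. Thus gains control the waiting times but not the probabilities of routes.

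\subsubsection{Building blocks}
A \emph{path} is a sequence of nodes, each having the next one as its only neighbour.

A \emph{switch} is a node whose neighbours, called relays, have one neighbour each. With $d$ relays it realizes any branching probabilities with common denominator $d$. The walk passes exactly two nodes of a switch.

A \emph{trap} of size $b$ has nodes $1,\dots,b$ and is entered at node $1$. The only neighbour of node $1$ is node $2$. Node $j\ge2$ has neighbours $1$ and $j+1$, where $b+1$ stands for the node following the trap. The mean time spent at node $1$ is $2^{b-1}/k_1$.

The eigenvalues $\theta$ of the principal submatrix of $KL$ belonging to a trap are called its \emph{poles}. This submatrix is of Hessenberg form, so the corner cofactor in its resolvent does not depend on $z$. Hence the passage time through a trap has transform $\prod_\theta(1+z/\theta)^{-1}$. The pole of a node outside traps is its rate.

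A \emph{selector} is specified by integers $0=P_0<P_1<\dots<P_{2m}=2^b$. Take a binary tree of depth $b$, directed from the root, and give label $j$ to the leaves with numbers in $(P_{j-1},P_j]$. On each level and for each $j$, merge the nodes all of whose leaves have label $j$, and delete repeated arcs. At most $4m$ nodes remain on a level. Join the merged leaves into a path $2m\to\dots\to1$. The walk passes $b$ tree nodes and then enters this path at node $j$ with probability $(P_j-P_{j-1})2^{-b}$.

\subsubsection{Parameters}
Put $\beta=1-1/\Lambda$ and $a=1-\beta^5$. Let $t_1^*,\dots,t_m^*$ be the roots of the Chebyshev polynomial of degree $m$ on $[0,1]$, and let $t_j^*=1$ for $m<j\le2m$. Define $\gamma_0\in(0,1)$ by $\prod_{j\le2m}(1-\gamma_0t_j^*)=\beta$. It is of order $1/(m\Lambda)$.

For $0<j<2m$ choose an integer $P_j$ within distance $1$ of
$$
2^b\Lambda\Big(1-\prod_{i\le j}(1-\gamma_0t_i^*)\Big).
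$$
These integers are strictly increasing and can be computed in polynomial time. Define
$$
\beta_j=1-P_j2^{-b}/\Lambda,\qquad 1-\gamma_0t_j=\beta_j/\beta_{j-1},\qquad
u_j(z)=\prod_{i\le j}(1+t_iz)^{-1},\qquad u=u_{2m}.
$$
Then $t_j=t_j^*+O(m^{-7})$. Summing the identities $\beta_{j-1}u_{j-1}-\beta_ju_j=(\beta_{j-1}-\beta_j)(1+z/\gamma_0)u_j$ gives
\begin{equation}\label{tele}
(1-\beta)\sum_j(P_j-P_{j-1})2^{-b}u_j=\frac{1-\beta u}{1+z/\gamma_0}.
\end{equation}
Finally, put $w_0=0$ and
\begin{align*}
w_1&=M\big(|E|-\tbinom h2\big),& w_2&=M^2h+M\tbinom h2,\\
w_3&=M^2(|V|-h)+h(\Delta-h+1),& w_4&=2|E|-h(\Delta-h+1),
\end{align*}
$$
\pi_j=\frac{1-\beta}{a}\,\beta^j-M^{-4}w_j,\qquad j=0,\dots,4 .
$$
Here $\sum_jw_j=M^2|V|+M|E|+2|E|\le M^3$, so $\pi_j=1/5+O(1/M)$.

\subsubsection{The digraph}
A distinguished node, the \emph{hub}, is the first node of a switch. With probability $1-a$ this switch sends the walk to the \emph{main branch}. It consists of the \emph{main trap} of size $b'$ and a path of $10m$ nodes leading back to the hub.

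With probability $a$ the walk takes the \emph{side branch}. It passes the selector and its path, and then a switch which starts one of the following routes to the hub.
\begin{itemize}
\item \emph{Heavy routes.} Four segments $Z_4,Z_3,Z_2,Z_1$ are joined in series and end at the hub. Segment $Z_1$ consists of $m$ traps of size $b$ followed by a path of $m$ nodes. The other segments are paths of $2m$ nodes. Heavy route $j$ has probability $\pi_j$ and enters at $Z_j$. Route $0$ goes directly to the hub.
\item \emph{Edge routes.} Each $e\in E$ has a path of $4m$ nodes ending at the hub. It is entered from the switch with probability $M^{-3}$.
\item \emph{Vertex and pair routes.} Each $v\in V$ has a path of $6m$ nodes, entered with probability $M^{-4}(M^2+\Delta)$ and followed by its own switch. That switch leads to the path of each edge $e\ni v$ with probability $1/(M^2+\Delta)$, and otherwise to the hub. So the vertex route $v$ has probability $M^{-2}$, and each pair route $(v,e)$ has probability $M^{-4}$.
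\end{itemize}
The switches need $O(\Lambda^5)$ relays in total. Hence $m\le N\le M^2m$. The digraph is strongly connected.

Let $S$ be the time between two successive arrivals at the hub. Every directed cycle avoiding the hub lies in a trap. The Schur complement at the hub therefore gives
\begin{equation}\label{char}
z\prod_i(z+\lambda_i)=\det(zI+KL)=\big(1-\widehat S(z)\big)\prod_\theta(z+\theta),
\end{equation}
where $\theta$ runs over all $N$ poles.

\subsection{A clique gives small gains}
Two auxiliary results are needed. The first says that a trap can imitate one slow node.

\begin{lemma}\label{trap}
Let $t>0$ and let $b$ be large. All nodes of a trap of size $b$ can be given a common rate of order $2^b/t$ so that its transform is $F(z)/(1+tz)$, where
$$
F(z)=1+O(b^22^{-b/4})\qquad\text{for }|tz|\le2^{3b/4}.
$$
If $|tz|\ge2^{3b/4}$ and $\Re tz\ge-2^{b/2}/4$, the transform has modulus at most $1$.
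\end{lemma}
\textit{Proof.} Let the common rate be $R=3\cdot2^{b-1}-2$. Summing over unsuccessful attempts to leave the trap shows that the reciprocal of the transform at $y$ is
$$
\Pi(y)=2^{b-1}\omega^b-\sum_{i=0}^{b-2}2^i\omega^i,\qquad\omega=1+y/R .
$$
For $|y|\le R/b$, Taylor's formula gives $\Pi(y)=1+y+O(b^2|y|^2/R)$. By Rouch\'e's theorem $\Pi$ has exactly one zero in $|y|\le2\cdot2^{3b/4}$. It is real and equals $-1/\tau$ with $\tau=1+O(b^2/R)$.

The estimate $\Pi(y)/(1+\tau y)=1+O(b^22^{-b/4})$ holds on the boundary of this disc, hence inside it. Also $|\Pi(y)|\ge1$ whenever $|\omega|\ge1$, that is, whenever $|y|^2\ge-2R\Re y$. Changing the rate to $R\tau/t$ substitutes $y=tz/\tau$ and gives both claims. $\square$

The second result says that the effect of very fast nodes can be removed, up to an exponentially small error, by retuning $m$ other nodes.

\begin{lemma}\label{absorb}
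Let $F$ be analytic on $|z|\le4m^2$ and real on the real axis, with $F(0)=1$ and $|F-1|\le1/4$. There are $s_1,\dots,s_m\in[1/(6m^2),1]$, half of them at least $1/2$, such that
$$
F(z)\prod_{j\le m}\frac{1+t_jz}{1+s_jz}=1+O(|z|\,40^{-m}),\qquad|z|\le1/100 .
$$
\end{lemma}
\textit{Proof.} Equip the polynomials of degree at most $m$ with the maximum norm on $[0,1]$. For $x\in[0,1]$ put $\partial_xq(w)=(q(w)-q(x))/(w-x)$. By Markov's inequality $\|q'\|\le2m^2\|q\|$, so $\|\partial_x\|\le2m^2$.

Let $q^*=\prod_{j\le m}(w-t_j^*)$ and $q=\prod_{j\le m}(w-t_j)$. Moving a root from $t_j^*$ to $t_j$ applies the operator $I+(t_j^*-t_j)\partial_{t_j^*}$. Hence $\|q-q^*\|=o(\|q^*\|)$.

Write $F=\sum F_iz^i$ and set $\tilde q=\sum F_i(-\partial_0)^iq$. This is a real monic polynomial of degree $m$. Since $|F_i|\le\frac14(4m^2)^{-i}$ for $i\ge1$, we get $\|\tilde q-q^*\|\le\frac12\|q^*\|$.

The polynomial $q^*$ takes the values $\pm\|q^*\|$ alternately at the points $(1-\cos(j\pi/m))/2$, $0\le j\le m$. So $\tilde q$ has one root $s_j$ between each two consecutive points. From $|\tilde q(0)|\ge\frac12\|q^*\|$ and $\|\tilde q'\|\le3m^2\|q^*\|$ we get $s_j\ge1/(6m^2)$.

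The substitution $z=-1/w$ shows that $\prod(1+s_jz)$ is the Taylor polynomial of degree $m$ of $F(z)\prod_{j\le m}(1+t_jz)$. Thus the logarithm of the expression in the lemma vanishes to order $m+1$ at zero. It is $O(m)$ on $|z|\le1/2$, and the Schwarz lemma completes the proof. $\square$

\medskip
\textit{Proof of Theorem~\ref{th3}(a).} Fix an $h$-clique. Give rate $m^8$ to all nodes of switches and to all tree nodes of the selector. Give rate $1/t_j$ to node $j$ of the selector path. The remaining elements are assigned the following target transforms.
\begin{center}
\begin{tabular}{ll}
Element & Target\\\hline
each segment $Z_j$ & $u$\\
edge path & $u^2$ for a clique edge, $u$ otherwise\\
vertex path with its switch & $u^2$ for a clique vertex, $u^3$ otherwise\\
main branch & $(1+z/m^8)^{-b-2}(1+z/\gamma_0)^{-1}u^5$
\end{tabular}
\end{center}

For each factor $u$ in a target, give $2m$ nodes of the element the rates $1/t_1,\dots,1/t_{2m}$. In $Z_1$ the traps take the place of the last $m$ of these nodes and are tuned by Lemma~\ref{trap}. Tune the main trap by that lemma with $t=1/\gamma_0$. Give all unused nodes rate $m^8$.

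The transform of each element is now its target times a function equal to $1+o(1)$ on $|z|\le4m^2$. In each element, replace one copy of $t_1,\dots,t_m$ by the numbers $s_j$ of Lemma~\ref{absorb} for this function. The rates in the main trap are $O(m^{8+1/p})$, and all others are $O(m^8)$. Gains do not exceed rates, so $\|k\|_p=O(M^2m^{8+1/p})$.

Suppose for a moment that all targets are met exactly. A pair route has transform $u^3$ if $v$ is in the clique and $e$ is not, and $u^4$ otherwise. There are $h(\Delta-h+1)$ pairs of the first kind. So the non-heavy routes with transform $u^j$ have total probability $M^{-4}w_j$, and the mixture of all routes has transform $\frac{1-\beta}{a}\sum_{j=0}^4(\beta u)^j$. With $F_0=(1+z/m^8)^{-b-4}$, identity \eqref{tele} would then give
$$
\widehat S=F_0\,\frac{(1-\beta^5u^5)+\beta^5u^5}{1+z/\gamma_0}=\frac{F_0}{1+z/\gamma_0}.
$$

We claim that the actual transform satisfies
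\begin{equation}\label{close}
(z+\gamma_0)\widehat S(z)=\gamma_0F_0(z)+o(|z|)
\end{equation}
uniformly on the set $\Re z\ge-c$, $|z|\le m^{10}$, where $c=10^{-8}$. Expand the actual and the ideal expressions over routes and over entry points of the selector path. Each term has at most $13m$ factors, one per node or trap.

For $|z|\le1/100$, products of the target factors are $O(2^m)$ after cancellation of $z+\gamma_0$. The relative errors are $O(|z|40^{-m})$ by Lemma~\ref{absorb}. This gives \eqref{close}.

For $|z|\ge1/100$, the terms of heavy route $0$ coincide. Every other term, actual or ideal, contains $m/2$ factors $(1+sz)^{-1}$ with $1/2\le s\le3/2$. For them $|1+sz|^2\ge1+2\cdot10^{-5}$. By Lemma~\ref{trap} every other factor has modulus at most $(1-2c)^{-1}$, except that of the main trap, whose product with $z+\gamma_0$ is $O(m^{10})$. So these terms are exponentially small in $m$, and \eqref{close} follows.

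On the same set $F_0=1+o(|z|)$, so $(z+\gamma_0)(1-\widehat S)=z(1+o(1))$. By Lemma~\ref{trap}, no factor $z+\theta$ in \eqref{char} other than $z+\gamma_0$ vanishes there. All eigenvalues of $KL$ are $O(m^9)$. Hence $r(KL)\ge c$, and it remains to divide the gains by $c$. $\square$

\subsection{Small gains give a clique}
\textit{Proof of Theorem~\ref{th3}(b).} Let $k$ be as in (b). On the side branch write $S=U+X$. Here $U$ is the time until the walk leaves the selector path, and $X$ is the remaining time. They are independent given that branch.

Call the mean time of a route, with switches omitted, its \emph{delay}. Let $D$ be the largest delay of a heavy, edge, vertex or pair route.

At least $m/2$ traps of $Z_1$ have gain at most $2m^{-1/p}\|k\|_p$ at their first node. The least pole $\gamma$ of the main trap is at most $2^{1-b'}\|k\|_p$, because the spectral radius of a nonnegative matrix is at least each diagonal entry. Therefore
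\begin{equation}\label{large}
D\ge\Lambda^{10},\qquad 0<\gamma\le\Lambda^{-10}.
\end{equation}

\textit{Step 1. A trace inequality.} Put $\phi_q(y)=y^qe^{-y}/(q-1)!$. For $x>0$, apply the operator $\frac{(-x)^q}{(q-1)!}\frac{d^q}{dx^q}$ to
$$
-\log(1-\widehat S(x))=\sum_{j\ge1}\widehat S(x)^j/j .
$$
Each $\widehat S^j$ is a transform, so it gives a nonnegative term. Keep only $j=1$, and use \eqref{char} and $|x+\lambda_i|\ge1$. We obtain
\begin{equation}\label{trace}
\Ex\phi_q(xS)+\sum_\theta(1+\theta/x)^{-q}\le1+Nx^q .
\end{equation}
Call a trap, or a single node outside traps, a block. The contribution of a block to the sum is the trace of a power of a nonnegative matrix, so it is nonnegative. Fix $q_0=2\nu+2$. Then $\Lambda^{q_0}\ge N^2$.

\textit{Step 2. All poles except $\gamma$ have modulus at least $\Lambda^{-2}$.} Suppose that two poles, counted with multiplicity, are smaller. Let $Z$ be the direct sum of the submatrices of the one or two blocks containing them. Its size is $O(b)$.

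For $R_x=(I+Z/x)^{-1}$ and $x\le1/\Lambda$, inequality \eqref{trace} gives $\tr R_x^{q_0}\le1+1/N$. Since $\tr R_x^{q_0}\ge\sum_i(R_x)_{ii}^{q_0}$, H\"older's inequality yields $\tr R_x=O(b^{1-1/q_0})$. The real part of $(1+\theta/x)^{-1}$ is positive, and it is at least $1/2$ when $|\theta|\le x$. So only $O(b^{1-1/q_0})$ eigenvalues of $Z$ have modulus at most $1/\Lambda$.

As $\log\Lambda$ is of order $b$, some interval $(x/\Gamma,x\Gamma)\subset[\Lambda^{-2},\Lambda^{-1}]$, with $\log\Gamma$ of order at least $b^{1/q_0}$, contains no modulus of an eigenvalue. For this $x$ we get $\tr R_x^{q_0}\ge2-O(b/\Gamma)=2-o(1)$, a contradiction.

In a trap the pole of least modulus is real, and all poles have positive real parts. Hence the poles of a route with delay $d$, switches omitted, satisfy
\begin{equation}\label{var}
\sum\theta^{-1}=d,\qquad\sum|\theta|^{-2}\le b\Lambda^2d .
\end{equation}
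The variance of its time is $\sum\theta^{-2}$. Switches add $O(\Lambda^2)$ to the mean and $O(\Lambda^4)$ to the variance. A longest route has probability at least $M^{-4}$, so Chebyshev's inequality and \eqref{large} give
\begin{equation}\label{atom}
\Prob\big(|X-D|\le\tfrac12D\Lambda^{-3}\big)\ge\tfrac12M^{-4}.
\end{equation}
Also, both $D$ and $\Ex U$ are at most $N\Lambda^2$.

\textit{Step 3. The return time is spread out.} By Step 2 and \eqref{trace},
\begin{equation}\label{dens}
\Ex\phi_q(xS)\le q\gamma/x+2N(\Lambda^2x)^q .
\end{equation}
With $q=q_0$ and $x=1/t$ this bounds $\Prob(t\le S\le2t)$. Summing over dyadic intervals gives
$$
\Prob(\Lambda^4\le S\le t)=O(\gamma t+N^{-3}).
$$
At $t=4N\Lambda^2$ the left side is at least $\frac14aM^{-4}\ge\Lambda^{-2}$, by \eqref{atom} and Markov's inequality for $U$. Consequently
\begin{equation}\label{cdf}
\gamma\ge N^{-2},\qquad\Prob(\Lambda^4\le S\le t)=O(\gamma t)\quad\text{for all }t>0 .
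\end{equation}

Next take $q=\Lambda^6$ and $x=q/D$ in \eqref{dens}. By Stirling's formula, $\phi_q(y)$ is of order $\sqrt q$ for $|y-q|\le\sqrt q$. So
$$
\Prob(|S-D|\le D\Lambda^{-3})=O(\gamma D\Lambda^{-3}).
$$
By \eqref{atom} and independence, the probability of taking the side branch with $U\le\Lambda^4$ is then at most $\gamma D\Lambda^{-2}$. The main branch contributes at most $\gamma/x$ to $\widehat S(x)$, because of the pole $\gamma$. Together with \eqref{cdf} this proves
\begin{equation}\label{real}
\widehat S(x)=O(\gamma/x),\qquad0<x\le\Lambda^2/D .
\end{equation}

\textit{Step 4. The return time is nearly exponential.} We use the following observation twice. Let $f$ be analytic with $|f-f(0)|\le N^3$ on $|z|\le\Lambda x$, and let $f=O(1)$ on $[x/2,x]$. Then $f=O(1)$ on $|z|\le x$. Indeed, on that disc $f$ differs by at most $1$ from its Taylor polynomial of degree $3\nu+3$, and all norms on polynomials of this fixed degree are equivalent.

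By \eqref{char} and Step 2, the function
$$
\psi(z)=\log\frac{(1-\widehat S(z))(z+\gamma)}{z}
$$
is analytic on $|z|\le\Lambda^{-3}$, with $|\psi-\psi(0)|\le2N$. We take the branch which is real for $z>0$. On $[\Lambda^{-4}/2,\Lambda^{-4}]$ we have $\widehat S(x)\le a+\gamma/x=o(1)$, so $\psi=O(1)$ there. Hence $\psi=O(1)$ on $|z|\le\Lambda^{-4}$. Now put
$$
\Psi(z)=(1+z/\gamma)\widehat S(z)=1+\frac z\gamma\big(1-e^{\psi(z)}\big).
$$
By \eqref{cdf}, $|\Psi-1|\le N^3$ on that disc. By \eqref{real}, $\Psi=O(1)$ on $(0,\Lambda^2/D]$. The observation gives $\Psi=O(1)$ on $|z|\le\Lambda^2/D$.

From now on we measure time in units of $D$. Thus $D=1$, and all poles except $\gamma$ have modulus at least $\Lambda^8$. Since $\Psi(0)=1$, the Schwarz lemma yields
\begin{equation}\label{one}
\Psi(z)=1+O(1/\Lambda),\qquad|z|\le\Lambda .
\end{equation}

\textit{Step 5. The zeros of $\widehat X$ lie near the imaginary axis.} Let $\ell$ be the mean time on the path of the main branch. Separating the two branches, we have for $|z|\le\Lambda$
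\begin{equation}\label{split}
\Psi=a(1+z/\gamma)\widehat U\widehat X+(1-a)\exp\big(-\ell z+O((1+\ell)\Lambda^{-5})\big).
\end{equation}
Both $\widehat U$ and $\widehat X$ are analytic on this disc. By \eqref{var}, a route with delay $d\in[0,1]$ has transform, switches included,
\begin{equation}\label{route}
\exp\big(-dz+O(\Lambda^{-5})\big).
\end{equation}

Choose $x\in\{M/2,M\}$ with $|1-x/\gamma|\ge1/3$. We have $\widehat U(-x)\ge1$ and $\widehat X(-x)\ge\frac12M^{-4}e^{x}$. So the first term of \eqref{split} at $z=-x$ tends to infinity in modulus. By \eqref{one} so does the second, which implies $\ell\ge1/M$.

At a zero $\zeta$ of $\widehat X$ the first term vanishes. Comparing moduli in \eqref{one} and \eqref{split}, and using $a=O(1/\Lambda)$, we get
\begin{equation}\label{zeros}
\widehat X(\zeta)=0,\quad|\zeta|\le\Lambda\qquad\Longrightarrow\qquad\Re\zeta=O(M/\Lambda).
\end{equation}

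\textit{Step 6. The delays are distributed almost symmetrically.} Put $\rho=M^{18}$. We have $\widehat X(0)=1$ and $|\widehat X(z)|\le2e^{|z|}$ for $|z|\le\Lambda$. By Jensen's formula there are $O(\rho)$ zeros in $|z|\le\rho$. They are not real, so they come in conjugate pairs. Write
$$
\widehat X(z)=e^{f(z)}\prod_{|\zeta|\le\rho}(1-z/\zeta),\qquad f(0)=0,\quad|z|\le\rho .
$$
The product has modulus at least $1$ on $|z|=2\rho$. The maximum principle gives $\Re f\le2\rho+1$. By the Borel--Carath\'eodory inequality, the $j$-th Taylor coefficient of $f$ is $O(\rho^{1-j})$, uniformly in $j$. So for some real $\xi$,
$$
f(z)-f(-z)=-\xi z+O(|z|^3\rho^{-2}),\qquad|z|\le\rho/2 .
$$
For $\Re z=1$, pairing conjugate zeros and using \eqref{zeros} gives
$$
\prod_\zeta\frac{1-z/\zeta}{1+z/\zeta}=\prod_\zeta\Big(1-\frac{2\Re\zeta}{z+\bar\zeta}\Big)=1+O(\rho M/\Lambda).
$$
Hence $\widehat X(z)=e^{-\xi z}\widehat X(-z)(1+O(M^{-9}))$ for $z=1+\mathrm i\omega$, $|\omega|\le M^9$. Taking $\omega=0$ shows that $\xi=O(1)$.

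Let $\mu$ be the distribution of the delay of a random route. It is supported in $[0,1]$. Let $\mu'$ be its image under $t\mapsto\xi-t$. By \eqref{route}, the Laplace transforms of $\mu$ and $\mu'$ at $1+\mathrm i\omega$ differ by $O(M^{-9})$ for $|\omega|\le M^9$. They are $O(1)$ for all $\omega$.

Put $\delta=M^{-2}$. For an interval $J\subset[0,1]$, let $J^\delta$ be its closed $\delta$-neighbourhood. Choose a smooth function $\chi$ between the indicators of $J$ and $J^\delta$, with $\chi''=O(M^4)$. The Fourier transform of $e^t\chi(t)$ is $O(M^4/(1+\omega^2))$. Fourier inversion therefore gives $\int\chi\,d(\mu-\mu')=O(M^{-5})$, and so
$$
\mu(J)\le\mu(\xi-J^\delta)+O(M^{-5}).
$$
The points $0$ and $1$ each have mass at least $M^{-4}$. Taking these points as $J$ gives $|\xi-1|\le\delta$. Thus
\begin{equation}\label{sym}
\mu(J)\le\mu(1-J^{2\delta})+O(M^{-5}).
\end{equation}

\textit{Step 7. Extracting the clique.} The heavy routes have delays $0=d_0\le d_1\le\dots\le d_4$ and probabilities $1/5+o(1)$. All other routes together have probability $o(1)$. Applying \eqref{sym} to $[0,d_j]$ and to $[d_j,1]$ gives $|d_j+d_{4-j}-1|\le2\delta$.

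Moreover, $d_1\le1/2-3c_0$ for an absolute constant $c_0>0$. Otherwise $\widehat X$ would be within $O(c_0)+o(1)$ of $(1+3e^{-z/2}+e^{-z})/5$ on $|z|\le10$. This function vanishes at $2\ln\frac{3+\sqrt5}{2}+2\pi\mathrm i$. For small $c_0$, Rouch\'e's theorem would then contradict \eqref{zeros}.

There are at most $M$ routes. So we can choose $\tau\in[1/2-2c_0,1/2-c_0]$ farther than $2\delta$ from both $d$ and $1-d$, for every delay $d$. Give a route the sign $\sigma=-1$ if $d<\tau$, the sign $\sigma=1$ if $d>1-\tau$, and the sign $\sigma=0$ otherwise.

By \eqref{sym} for $[0,\tau]$ and $[1-\tau,1]$, the mean sign is $O(M^{-5})$. The heavy routes have signs $-1,-1,0,1,1$. Their contribution to the mean is $-M^{-4}(w_3+w_4-w_1)+O(1/\Lambda)$. Multiplying by $M^4$, we find that the integer
$$
M^2\Big(h-\sum_{v}(1-\sigma_v)\Big)+M\Big(\sum_e(1+\sigma_e)-\binom h2\Big)+\sum_{(v,e)}(\sigma_{ve}-1)
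$$
is $O(1/M)$, hence zero. The last sum and the second bracket are smaller than $M$ in absolute value. So all three parts vanish, and
\begin{equation}\label{count}
\sum_v(1-\sigma_v)=h,\qquad\sum_e(1+\sigma_e)=\binom h2 .
\end{equation}

For $v\in e$ the pair route has delay $d_v+d_e\le1$. Therefore $1+\sigma_e\le1-\sigma_v$. Let $V_i=\{v:1-\sigma_v\ge i\}$ for $i=1,2$. Then $V_2\subset V_1$ and $|V_1|+|V_2|=h$. An edge with $1+\sigma_e\ge i$ has both ends in $V_i$.

By \eqref{count}, the numbers of edges inside $V_1$ and inside $V_2$ add up to at least
$$
\binom h2=\binom{|V_1|}2+\binom{|V_2|}2+|V_1||V_2| .
$$
This is possible only if $V_2$ is empty and $V_1$ is an $h$-clique. $\square$

\section{Single- and double-integrator networks}\label{di}
\subsection{Fastest consensus under a gain budget}
The network $\dot x=-KLx$ has asymptotic convergence rate $r(KL)$. Let $r_p^*(L)$ be the supremum of this rate over positive $k$ with $\|k\|_p\le1$. The distance from the origin to the sufficient region $\mathcal K_r=\{k:r(KL)>\varkappa_0\}$ of~\cite{J} equals $\varkappa_0/r_p^*(L)$.

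\begin{corollary}
Under A2,
$$
1/\Phi_p(L)\le r_p^*(L)\le2(N-1)/\Phi_p(L).
$$
For every $\varepsilon\in(0,1)$, approximating $r_p^*(L)$ within a factor $N^{1-\varepsilon}$ is NP-hard on strongly connected unit weighted digraphs.
\end{corollary}
\textit{Proof.} For the agent $\dot x_i=x_i+u_i$, $y_i=x_i$, $g=1$, we have $\mathcal K=\{k:r(KL)>1\}$. So $\kappa_p=1/r_p^*$, and we may take $\varkappa_0=\varkappa_1=1$. Apply Theorems~\ref{th1} and~\ref{th2}. $\square$

Directed arcs are essential here. For symmetric $L$, the rate $r(KL)$ is the least eigenvalue of $L^{1/2}KL^{1/2}$ on the range of $L$. It is concave in $k$, and $r_p^*$ is given by a semidefinite program.

\subsection{Double integrators}
The double integrators of~\cite{J} have $\varphi(s)=s+1$ and $\det(sI-A)=s^2$. They satisfy A1 but not A3. For $0\le\alpha<1$, let $\kappa_{p,\alpha}(L)$ be the infimum of $\|k\|_p$ over the gains which ensure $e^{\alpha t}(x_i-x_j)\to0$ for all $i,j$ and all initial states.

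\begin{corollary}
Let A2 hold. Then $\kappa_{p,0}(L)=0$. For each fixed $\alpha\in(0,1)$, Theorems~\ref{th1} and~\ref{th2} hold for $\kappa_{p,\alpha}(L)$, with $\varkappa_0,\varkappa_1$ depending on $\alpha$.
\end{corollary}
\textit{Proof.} Multiplying the states by $e^{\alpha t}$ replaces $A$ by $A+\alpha I$. The transfer function becomes $(s+1-\alpha)/(s-\alpha)^2$, so A1 and A3 hold for $0<\alpha<1$.

For $\alpha=0$ we use the Fisher--Fuller theorem~\cite{FF}: a real matrix with positive leading principal minors has a positive diagonal scaling with simple positive eigenvalues. Apply it to $L_{-j}$, with $j$ in the Leading Set, and take $k_j>0$ small. Then all $\lambda_i$ are real and positive. The polynomials $s^2+\lambda_is+\lambda_i$ are Hurwitz, and they stay so when all gains are multiplied by any positive number. $\square$

\section{Examples}
Here the agent is $\dot x_i=x_i+u_i$ with $y_i=x_i$ and $g=1$, so $\varkappa_0=\varkappa_1=1$.

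\subsection{Three node digraph}
In the digraph studied in~\cite{J}, node $1$ is a leader, $\mathcal N_2=\{1\}$ and $\mathcal N_3=\{1,2\}$. The gain region is $k_2>1$, $k_3>1/2$. Its corner is the cusp found there, and $\kappa_2=\sqrt5/2\approx1.12$. We have $G_{21}=1$ and $G_{31}=1/2$, so \eqref{bounds} gives $0.52\le\kappa_2\le2.09$.

\subsection{Complete and cycle digraphs}
For the complete digraph, $G_{ij}=2/N$, and \eqref{bounds} gives $\kappa_\infty\ge1/N$. Identical gains $1/N$ yield $r(KL)=1$. So the constant in the lower bound of Theorem~\ref{th1} is exact.

For the cycle digraph, $G_{ij}=1$, and \eqref{bounds} gives $\kappa_\infty\ge1/2$. The gains $(0,1,\dots,1)$ show that $\kappa_\infty\le1$. Identical gains must exceed $1/(1-\cos(2\pi/N))$, which grows as $N^2$. They therefore do not even provide the guarantee of Theorem~\ref{th1}.

\section{Reference remarks}
The gain region and the first implication of Lemma~\ref{pass} are from~\cite{J}. The averaging identity in Theorem~\ref{th1} is a form of the classical formula for Kemeny's constant~\cite{KS}.

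Several ingredients of Theorem~\ref{th3} have known origins. Identity \eqref{tele} is the standard representation of an exponential time as a mixture of sums of faster ones~\cite{Cu}. Inequalities for traces of powers are basic tools in the nonnegative inverse eigenvalue problem~\cite{LL,BH}. That a nonreversible chain can combine a large spectral gap with a bottleneck is shown in~\cite{MS}. Steps 5 and 6 are a quantitative counterpart of the symmetry of factors of the uniform distribution, which are classified in~\cite{Le}. Encoding a clique by order constraints between vertices and edges is familiar from the partially ordered knapsack problem~\cite{JN}.

\section{Conclusions}
For every exponentially unstable hyper-minimum-phase agent, the least norm of gains giving static consensus is found within a factor $O(N)$ by an explicit formula. A factor $N^{1-\varepsilon}$ is NP-hard to achieve on unit weighted digraphs. The same holds for the best rate of single integrators, and for the double integrators considered here with any fixed rate in $(0,1)$.

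The hardness result concerns the worst case. Its digraphs are very large, and the good gains constructed for them are finely tuned. It remains open whether the problem becomes easier on balanced digraphs, or when the gains must tolerate a fixed relative error.

\end{document}
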